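# A TIGHT LOWER BOUND FOR THE COST SCALING ALGORITHM FOR THE CONSTRAINED MAXIMUM FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constrained maximum flow problem asks for the largest flow whose cost fits within a budget. Çalışkan proposed a cost scaling algorithm for it and claimed a running time of $O(n^2m\log(nC))$. We show that the algorithm is not polynomial. Its pseudocode needs small corrections, which we state. The corrected algorithm solves the problem when the budget is binding, but its worst case time is $\Theta(n^3mC)$ for every $C$ up to $2^{\gamma n}$, where $\gamma>0$ is a constant. On our networks every execution makes $\Omega(n^2mC)$ augmentations, so no selection rule or data structure makes it polynomial. The construction also shows that the $O(n^2mC)$ augmentation bound is tight, in the same range, for the successive shortest path algorithm with ties broken by fewest arcs.

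Keywords: network flows, constrained maximum flow, cost scaling, lower bounds, complexity analysis

## 1 Introduction

The constrained maximum flow problem adds a single budget constraint to the maximum flow problem. Ahuja and Orlin (1995) study it by capacity scaling. Holzhauser et al. (2016) solve a more general problem by binary search over minimum cost flow computations. Çalışkan (n.d.) proposes to handle the budget within one run of the cost scaling method of Goldberg and Tarjan (1990), by spending the unused budget in every phase. The claimed running time is $O(n^2m\log(nC))$ for $n$ nodes, $m$ arcs and largest arc cost $C$. The same bound is announced in Çalışkan (2012); our statements concern only the former paper.

We determine the worst case of this algorithm, with the corrections given in Section 4. For $C\le 2^{\gamma n}$, it is $\Theta(n^3C)$ relabels, $\Theta(n^2mC)$ augmentations and $\Theta(n^3mC)$ time, under every selection rule. The claimed bound therefore fails already for costs in $\{0,1\}$, and for large costs the running time is exponential in $n$. The lower bound on augmentations also holds if the push and relabel stage is replaced by an arbitrary procedure, provided that the node potentials are multiples of the scaling parameter.

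The closest lower bounds concern algorithms without scaling. Zadeh (1972) shows that the maximum flow algorithm of Edmonds and Karp (1972) can need $\Omega(n^3)$ augmentations. Zadeh (1973) shows that the successive shortest path algorithm can need exponentially many, and Disser and Skutella (2019) give a simpler example. Brunsch et al. (2015) place a bipartite network inside a similar example and obtain $\Omega(m\min\{n,\phi\}\phi)$ augmentations in a smoothed model with parameter $\phi$. For integer costs and ties broken by fewest arcs, they note the upper bound $O(n^2mC)$, which we match.

Our innermost network is adapted from Zadeh (1972). The recursion around it is that of Disser and Skutella, and the idea of nesting the two follows Brunsch et al. These ingredients alone do not defeat a scaling algorithm, whose coarse phases could skip most of the augmentations. The main part of our proof shows that every execution can be forced to postpone this work to its last phase.

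## 2 Problem Description

Let $G=(N,A)$ be a directed network with source $s$ and sink $t$, and without parallel or antiparallel arcs. Arc $(i,j)$ has an integer cost $c_{ij}\ge 0$ and an integer capacity $u_{ij}>0$. Every node is reachable from $s$ and can reach $t$. For a budget $D$, the problem is to maximize $v$ subject to

$$\sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=\begin{cases}v&i=s,\\-v&i=t,\\0&\text{otherwise,}\end{cases}\tag{1}$$

$$0\le x_{ij}\le u_{ij}\quad\forall (i,j)\in A,\tag{2}$$

$$cx\le D.\tag{3}$$

A vector satisfying Eqs. 1 and 2 is a *flow of value* $v$. Let $v_{\max}$ be the maximum value of a flow. For $0\le v\le v_{\max}$, let $\varphi(v)$ be the minimum cost of a flow of value $v$. The function $\varphi$ is convex and nondecreasing, with $\varphi(0)=0$. The algorithm seeks a minimum cost flow with $cx=D$, so we assume that the budget is *binding*: $0<D\le\varphi(v_{\max})$.

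## 3 Motivation

Cost scaling is efficient for minimum cost flows because a phase with parameter $\epsilon$ changes each potential by only $O(n\epsilon)$. Lemma 5 of Çalışkan (n.d.) asserts the same in the presence of a budget. Its proof assumes that only nodes with excess are relabeled. However, the search for augmenting paths also relabels balanced nodes.

The difference matters because a tiny saving per unit, on a very large flow, releases a very large amount of money. Spending that money can raise the marginal cost of flow by $\Omega(nC)$, however small $\epsilon$ is. One might hope that a careful order of operations would always find such savings early, while the phases are still coarse. Our networks rule this out.

## 4 Preliminaries

The *residual network* of $x$ contains each arc $(i,j)$ with $x_{ij}<u_{ij}$. It also contains the reversal $(j,i)$, of cost $-c_{ij}$, of each arc with $x_{ij}>0$. Given potentials $\pi$, the reduced cost is $c^\pi_{ij}=c_{ij}-\pi(i)+\pi(j)$. We call $x$ *$\delta$-optimal* if every residual arc has $c^\pi_{ij}\ge-\delta$. A residual arc is *admissible* if its reduced cost is negative.

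While Eq. 1 is violated, a node is *active* if its net outflow is less than the right-hand side. Paths are simple, and $c(P)$ and $|P|$ denote the cost and the number of arcs of a path $P$. To *relabel* node $i$ is to set

$$\pi(i):=\delta+\min\{c_{ij}+\pi(j):(i,j)\text{ is residual}\}.$$

Figure 1 gives the algorithm of Çalışkan (n.d.), with $\delta=\epsilon/2$. An *execution* is a run with any choices of active nodes and admissible arcs.

Figure 1: The cost scaling algorithm

```
x := 0; v := 0; π := 0; ε := C;
while ε ≥ 1/n do
  δ := ε/2;
  (i)   saturate every residual arc of reduced cost below −δ;
  (ii)  while some node i is active do
          if an admissible arc leaves i, push on it as much of
          the excess of i as it can take; otherwise relabel i;
  (iii) while cx < D do
          grow a path P from s along admissible arcs until it
          reaches t; whenever its last node has no admissible
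          arc, relabel that node and, unless it is s, retreat;
          augment along P, increasing v, by the largest amount
          that respects the capacities and keeps cx ≤ D;
  ε := ε/2;
```

Two points in the original need correction. First, it records $v$ on a zero cost arc $(t,s)$, which we exclude from the residual network. Otherwise the final flow would be a minimum cost circulation, of cost zero, and could not satisfy $cx=D$.

Second, its text describes steps (i), (ii) and (iii) in this order, but its pseudocode nests (iii) inside (ii). Read literally, the pseudocode never has an active node and returns the zero flow. Running (iii) both inside and after (ii) also fails. Take a single arc $(s,t)$ of cost 2 and capacity 2, with $D=2$. After two phases the arc carries one unit and has reduced cost $1/2$. The third phase empties it, the nested loop raises $v$ to 2, and the output costs 4. We therefore follow the text.

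We use two known facts.

**Lemma 1.** *If $\delta<1/n$, a $\delta$-optimal flow has minimum cost among the flows of its value.*

Proof: Every simple residual cycle has an integer cost greater than $-1$. □

**Lemma 2** (Goldberg and Tarjan (1990))**.** *In Figure 1, the admissible arcs always form an acyclic network. Pushes, relabels and augmentations preserve $\delta$-optimality, and a relabel raises a potential by at least $\delta$. Steps (i) and (ii) turn a $2\delta$-optimal flow into a $\delta$-optimal flow of the same value. They take $O(n^2m)$ time and raise each potential by at most $3n\delta$.*

Proof: See Goldberg and Tarjan (1990). For this form of step (i), see Lemmas 2–7 of Çalışkan (n.d.), whose counting arguments are valid for steps (i) and (ii) alone. □

Our lower bound also covers the following class.

**Definition 1** (**Grid Algorithm**). *A grid algorithm starts from the zero flow and runs the phases of Figure 1. In each phase it first replaces the flow by an arbitrary $\delta$-optimal flow of the same value. Then, while $cx<D$, it augments along admissible $s$–$t$ paths by positive amounts that keep $cx\le D$. It may change the potentials in any way, provided that at each augmentation the flow is $\delta$-optimal and all potentials are multiples of $\delta$.*

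We also call the augmenting part of such a phase step (iii). One grid algorithm is Figure 1 with the relabel rule $\pi(i):=\pi(i)+\delta$ of Ahuja et al. (1993). A grid algorithm may even compute an exact minimum cost flow in each phase and round its potentials down.

## 5 The Worst Case Networks

Fix powers of two $r\ge2$ and $C$, with $1\le C\le2^r$, and an integer $\mu$ with $r\le\mu\le r^2$. We build the networks in four stages.

**The network $Z$.** Take two sets $X$ and $X'$ of $r$ nodes each. Join $X$ to $X'$ by $\mu$ *middle arcs* of capacity 1 that include a perfect matching. Add a node $\alpha$ with an arc to every node of $X$, and a node $\beta$ with an arc from every node of $X'$.

Add two directed chains, one through nodes $e_1,\dots,e_r$ and one through nodes $f_r,\dots,f_1$, with four arcs between consecutive named nodes. For odd $j$, add the *entry arc* $(e_j,\alpha)$ and the *exit arc* $(\beta,f_j)$. For even $j$, add the entry arc $(e_j,\beta)$ and the exit arc $(\alpha,f_j)$.

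Entry and exit arcs have capacity $\mu$. All capacities not yet specified are $F=r\mu$, and all costs are zero. The source is $s_0=e_1$ and the sink is $t_0=f_1$. The network $Z$ is acyclic and has $10r-4$ nodes.

**The network $H$.** Let $H_0=Z$. Obtain $H_i$ from $H_{i-1}$ by adding a source $s_i$, a sink $t_i$, and four arcs of capacity $2^{i-1}F$:

- $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$, of cost 0;
- $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$, of cost $2^i-1$.

Let $k=\log_2(rC)\le2r$. The network $H$ is $H_k$ with each arc of cost $\lambda>C$ replaced by a path of $\lceil\lambda/C\rceil$ arcs. These arcs have the original capacity, and integer costs at most $C$ that sum to $\lambda$. The replacement adds fewer than $2\sum_{i=1}^k2^i/C<4r$ nodes, so $H$ has at most $18r-4$ nodes.

**The network $G_1$.** Choose $L\in\{32r,64r\}$ with $C\ne4L$. Then either $C\le2L$ or $C\ge8L$. Put

$$J=\log_2(CL),\qquad Q=2^kF(C+2^k),\qquad W=(Q+2)(C+1)^J,\qquad V=W-Q-2.$$

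Add the following to $H$:

- a path $s,g_1,\dots,g_r$ whose first arc costs $C$ and whose other arcs cost 0;
- an arc $(g_r,s_k)$ of cost 1;
- the *bypass* $(g_r,t_k)$, of cost 0 and capacity $V$;
- the *short arc* $(t_k,t)$, of cost 1;
- the *long path* from $t_k$ to $t$, consisting of $L+2$ arcs of cost 0.

All new arcs except the bypass have capacity $V+2^kF+1$, so no flow saturates them. The budget is $D=CV+Q$. The algorithm will prefer the short arc to the long path until its last phase, and will thus keep wasting part of its budget.

**The network $G_2$.** For large $C$, that preference cannot be guaranteed in the early phases of Figure 1, so we tie up the budget during those phases. Suppose that $C\ge8L$, and put

$$K=C/2,\qquad B=CV+Q+C-3.$$

Add to $G_1$ four nodes $a,q,d,d'$ and the arcs in Figure 2, which we call the *reservoir*. The budget is $D=(K-1)B$.

Figure 2: The arcs of the reservoir

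| Arc | Cost | Capacity |
|---|---|---|
| $(s,a)$ | $0$ | $B$ |
| $(a,t)$ | $K-1$ | $B$ |
| $(a,q)$ | $0$ | $B$ |
| $(q,t)$ | $K-2$ | $B+1$ |
| $(s,q)$ | $K-1$ | $1$ |
| $(a,d)$ | $0$ | $1$ |
| $(q,d)$ | $1$ | $1$ |
| $(d,d')$ | $0$ | $1$ |
| $(d',s)$ | $K$ | $1$ |

Both $G_1$ and $G_2$ have largest cost $C$ and $\Theta(\mu)$ arcs. Their capacities and budgets have $O(\log^2(rC))$ bits. In both,

$$L<n\le L+19r+3<2L.$$

Hence there are $J$ phases with $\delta\ge1/L$, followed by a last phase with $\delta=1/(2L)<1/n$.

## 6 Analysis of the Algorithm

We first count the augmentations needed to fill $H$. We then show that all of them fall in the last phase, and finally prove the matching upper bound.

**Lemma 3.** *The maximum flow value of $Z$ is $F$. Suppose that it is reached from the zero flow by augmenting arbitrary positive amounts along residual paths with the fewest arcs. Then each augmentation carries at most one unit, and $r$ different path lengths occur.*

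Proof: We claim that a flow of value $(j-1)\mu+\theta$ reached in this way, with $1\le j\le r$ and $0\le\theta<\mu$, has the following form.

- Entry and exit arcs of index below $j$ are full, and those of index above $j$ are empty.
- The entry and exit arcs of index $j$ carry $\theta$ each.
- The middle arcs carry a total of $\theta$ if $j$ is odd, and $\mu-\theta$ if $j$ is even.

This holds initially. In such a flow there is a residual path of three arcs through a middle arc, from $\alpha$ to $\beta$ if $j$ is odd and from $\beta$ to $\alpha$ if $j$ is even. It extends to an $s_0$–$t_0$ path of $8(j-1)+5$ arcs.

Any residual $s_0$–$t_0$ path first leaves the $e$-chain by an entry arc of some index $j'\ge j$. It last enters the $f$-chain by an exit arc of some index $j''\ge j$. It therefore has at least $4(j'-1)+4(j''-1)+2$ arcs, which exceeds $8(j-1)+5$ unless $j'=j''=j$. Even ignoring directions, every path of at most three arcs between $\alpha$ and $\beta$ passes through a middle arc.

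Thus every shortest path has the form above. It carries at most one unit, and augmenting along it preserves the claim. The process continues until all entry arcs are full, which happens at value $F$. □

**Lemma 4.** *The maximum flow value of $H_i$ is $2^iF$. Its minimum cost function $\varphi_i$ has slope $2j$ on $[jF,(j+1)F]$ for $0\le j<2^i$. In every minimum cost flow of value $v$, the amount passing through $Z$ equals the distance from $v$ to the nearest multiple of $2F$.*

Proof: This is the recursion of Disser and Skutella (2019), and we include the short argument. The case $i=0$ follows from Lemma 3. Let $i\ge1$ and $T=2^{i-1}F$.

Suppose that a flow of value $v$ sends $z$ units on $(s_i,s_{i-1})$ and $h$ units through $H_{i-1}$. The two costly arcs then carry $v-z$ and $z-h$, and $(t_{i-1},t_i)$ carries $v-z+h$. The bounds on these flows imply $v\le 2T$ and $h\le\min\{v,2T-v\}$. Equality in the latter is attained with $z=\min\{v,T\}$.

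The least cost for a given feasible $h$ is $(2^i-1)(v-h)+\varphi_{i-1}(h)$. All slopes of $\varphi_{i-1}$ are at most $2^i-2$, so this expression strictly decreases in $h$. Hence every minimum cost flow has $h=\min\{v,2T-v\}$. Since $2T$ is a multiple of $2F$, the statement about $Z$ follows by induction.

For $j<2^{i-1}$ the slope is unchanged. For larger $j$ it is $2(2^i-1)-2(2^i-1-j)=2j$. □

These lemmas give the bound for successive shortest paths.

**Theorem 1.** *Suppose that the flow in $H$ is raised from zero to its maximum along residual paths of minimum cost, with ties broken by fewest arcs. Whatever the remaining choices and the amounts sent, there are at least $r^2\mu C/2$ augmentations. Their paths have at least $r^2C/2$ different pairs $(c(P),|P|)$.*

Proof: Every intermediate flow has minimum cost. During an augmentation along $P$, the slope of $\varphi_k$ is $c(P)$. By Lemma 4, each augmentation therefore stays within one interval $[jF,(j+1)F]$, where its path costs $2j$.

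Let $j$ be even. At value $jF$ no flow passes through $Z$, and $Z$ is empty because it is acyclic. Each augmentation in the interval raises the flow through $Z$ by the amount sent. As $Z$ meets the rest of $H$ only at $s_0$ and $t_0$, the path crosses $Z$ once, along an $s_0$–$t_0$ path with the fewest arcs.

By Lemma 3, the interval contains at least $F=r\mu$ augmentations. They have at least $r$ different lengths, because the part of the path outside $Z$ is the same throughout the interval. Indeed, the proof of Lemma 4 determines $h$, and hence $z$, at every level as a linear function of the value on this interval. There are $2^{k-1}=rC/2$ even values of $j$. □

Lemma 4 also shows that both budgets equal $\varphi(v_{\max})$. In $G_1$, a cheapest maximum flow costs

$$CV+(C+1)2^kF+2^k(2^k-1)F=CV+Q.$$

The reservoir adds $B+1$ units at a cost of $(K-1)+(K-2)(B+1)$, which brings the total to $(K-1)B$. In both networks every $s$–$t$ path has positive cost, so $\varphi$ is strictly increasing.

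We treat three cases together:

1. a grid algorithm on $G_1$;
2. an execution of Figure 1 on $G_1$, when $C\le2L$;
3. an execution of Figure 1 on $G_2$, when $C\ge8L$.

In cases 2 and 3, every $\delta$ is a power of two. By the relabel formula, all potentials are multiples of $\min\{\delta,1\}$.

**Lemma 5.** *Let $x$ be a $\delta$-optimal flow in $G_1$ or $G_2$, with $\delta\ge1/L$. Suppose that the potentials are multiples of $\delta$, or that they are integers and $\delta\le L$. Then the long path is not admissible.*

Proof: The short arc is residual, so $\pi(t_k)-\pi(t)\le1+\delta$. If the long path were admissible, the potential would fall on each of its $L+2$ arcs. Under the first hypothesis the total fall would be at least $(L+2)\delta\ge1+2\delta$. Under the second it would be at least $L+2>1+\delta$. Both are impossible. □

In cases 1 and 2, Lemma 5 applies to every phase but the last. In case 3 we apply it when $1/L\le\delta\le2$, and the next lemma handles the earlier phases.

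**Lemma 6.** *In case 3, every phase with $\delta\ge4$ ends with $B$ units on the path $s,a,t$ and no other flow.*

Proof: In the first phase $\delta=K$, and steps (i) and (ii) change nothing. The search relabels $s$ to $K$, which makes exactly $(s,a)$ and $(s,q)$ admissible. It then visits $a$ and $q$, in either order, relabeling each and retreating. Because of their arcs to $d$, they receive $\pi(a)=K$ and $\pi(q)=K+1$.

Next $s$ is relabeled to $2K$. Arcs $(s,q)$ and $(s,g_1)$ now have reduced cost zero, so the search must advance to $a$. The admissible arcs there are $(a,t)$ and $(a,d)$. If the search takes $(a,d)$, it relabels $d$ to $K$ and retreats. In either case it finds the path $s,a,t$, sends $B$ units and exhausts the budget.

At this point

$$\pi(s)=2K,\qquad \pi(a)=K,\qquad \pi(q)=K+1,\qquad \pi(d)\in\{0,K\},$$

and all other potentials are zero. Let $S=\{(a,d),(q,d),(d,d')\}$. The only admissible arc outside $S$ is $(q,t)$, whose reduced cost is $-3$.

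We claim that during the later phases with $\delta\ge4$, flow changes only on $S$ and only $d$ and $d'$ are relabeled, with $\pi(d)\le3K/2$ and $\pi(d')\le2K$. Assume that this has held so far. Arc $(d',s)$ is then empty and has positive reduced cost, so step (i) affects only $S$. Flow on $S$ cannot make $a$ or $q$ active. Thus only $d$ and $d'$ can be active, and their pushes affect only $S$.

If $d$ is active, then $(a,d)$ or $(q,d)$ carries flow. The reversal of that arc limits a relabel to $\pi(d)\le K+\delta\le3K/2$. If $d'$ is active, then $(d,d')$ carries flow, and a relabel gives $\pi(d')\le\pi(d)+\delta\le2K$.

When step (ii) ends, conservation at $d'$ and $d$ forces $S$ to be empty. The flow is therefore unchanged, $cx=D$, and step (iii) does nothing. This proves the claim and the lemma. □

The next lemma is the main step. The money wasted on the short arc limits how much the value can grow in one phase.

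**Lemma 7.** *In all three cases, $H$ carries no flow when step (iii) of the last phase begins.*

Proof: Put $w=v$ in cases 1 and 2. In case 3, put $w=v-B$ and consider only the phases with $\delta\le2$. In each case $w$ starts at zero, by Lemma 6 in case 3, and never decreases.

Consider a phase other than the last that makes an augmentation, and let it raise $w$ to $w'$. We show that

$$(C+1)w'\le CW+w.\tag{4}$$

Let $y$ and $y'$ be the flows on $(s,g_1)$ before and after step (iii). By Lemma 5, every augmentation that uses $(s,g_1)$ also uses the short arc. No $s$–$t$ path uses either arc backward. Hence the phase ends with at least $y'-y$ units on the short arc, and with $cx=D$.

In cases 1 and 2 we have $y=w$ and $y'=w'$. Thus $Cw'+(w'-w)\le D\le CW$, which is Eq. 4.

In case 3, every $\delta$-optimal flow with $\delta\le2$ satisfies

$$x_{sg_1}>0\ \Longrightarrow\ x_{sa}=B.\tag{5}$$

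Otherwise the path $s,a,t$ would be residual. Together with the reversal of a flow-carrying path in $G_1$, it would form a simple residual cycle of cost at most $K-1-C=-K-1$. This is less than $-n\delta$, because $K\ge4L>2n$.

Now $v=x_{sg_1}+x_{sa}+x_{sq}-x_{d's}$, and the last two flows lie in $[0,1]$. With Eq. 5 and $w\ge0$, this gives $|y-w|\le1$ and $|y'-w'|\le1$. If $y'=0$, then $w'\le1$ and Eq. 4 holds.

If $y'>0$, then at least $B$ units use the arcs $(a,t)$, $(q,t)$ and $(d',s)$, each of which costs at least $K-2$. Therefore

$$(K-1)B=cx\ge(K-2)B+C(w'-1)+(w'-w-2).$$

This gives Eq. 4, since $B+C+2=CV+Q+2C-1\le CW$.

Eq. 4 says that $W-w'\ge(W-w)/(C+1)$. A phase without augmentations leaves $W-w$ unchanged. At most $J$ phases precede the last, so the last begins with

$$W-w\ge\frac{W}{(C+1)^J}=Q+2,\qquad\text{that is,}\qquad w\le V.$$

When its step (iii) begins, the flow has minimum cost by Lemma 1. Suppose that $H$ carries flow. Then $x_{sg_1}\le w\le V$. In case 3 this follows from Eq. 5 and $x_{d's}=0$, the latter because flow on $(d',s)$ would lie on a cycle of positive cost. The bypass is therefore not full. Moving flow from $H$ to the bypass lowers the cost, a contradiction. □

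**Theorem 2.** *Let $r\ge2$ and $C$ be powers of two with $1\le C\le2^r$, and let $\mu$ be an integer with $r\le\mu\le r^2$. There are instances with $\Theta(r)$ nodes, $\Theta(\mu)$ arcs, largest cost $C$, and capacities and a binding budget of $O(\log^2(rC))$ bits, with the following properties.*

*(a) On one instance, every execution of Figure 1 makes at least $r^2\mu C/2$ augmentations along paths of more than $32r$ arcs, and at least $r(r^2C/2-1)$ relabels.*

*(b) On one instance, every grid algorithm makes at least $r^2\mu C/2$ augmentations along paths of more than $32r$ arcs.*

Proof: Use case 2 or 3 for (a), and case 1 for (b). In the last phase, costs and potentials are multiples of $\delta$. Hence admissible arcs have $c^\pi_{ij}+\delta=0$, while all residual arcs have $c^\pi_{ij}+\delta\ge0$. An admissible $s$–$t$ path therefore minimizes $c(P)+\delta|P|$. Since $\delta|P|<1$, it has minimum cost and, subject to that, the fewest arcs.

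By Lemma 7, step (iii) begins with $H$ empty. It ends with a minimum cost flow of cost $D=\varphi(v_{\max})$, which is a maximum flow. Each augmenting path that uses arcs of $H$ crosses it once, from $s_k$ to $t_k$, along a minimum cost path with the fewest arcs. It then follows the long path, which is cheaper than the short arc. Theorem 1 gives the bound on augmentations.

For the relabels in (a), let $P_i$ be the part of such a path after $g_i$. At the time of the augmentation,

$$\pi(g_i)-\pi(t)=c(P_i)+\delta|P_i|.$$

The arcs of $P_i$ outside $H$ are always the same. By Theorem 1, the right-hand side takes at least $r^2C/2$ values. Step (iii) never relabels $t$, so each of $g_1,\dots,g_r$ is relabeled at least $r^2C/2-1$ times. □

We now show that no instance is worse by more than a constant factor.

**Theorem 3.** *On every instance with a binding budget, every execution of Figure 1 returns an optimal solution. It makes $O(n^3C)$ relabels and $O(n^2mC)$ augmentations, and takes $O(n^3mC)$ time with the usual current-arc pointers.*

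Proof: Potentials are nonnegative. The sink is relabeled only in step (ii), so Lemma 2, summed over the phases, gives $\pi(t)\le3nC$.

While $cx<D$ in step (iii), the flow is not maximum, so there is a residual $s$–$t$ path. Summing the $\delta$-optimality conditions along it gives $\pi(s)\le\pi(t)+n(C+\delta)\le5nC$. A node $i$ about to be relabeled by the search is the end of an admissible path from $s$. Hence $\pi(i)\le\pi(s)+nC\le6nC$. Each node is therefore relabeled $O(nC/\delta)$ times in this step.

Every augmentation of the step, except possibly the last, saturates a residual arc. Between two saturations of $(i,j)$ its reversal must become admissible, so $j$ must be relabeled. The step thus makes $O(nmC/\delta)$ augmentations. The sum of $1/\delta$ over all phases is at most $4n$, which gives the stated counts for step (iii).

Each advance of the search is either undone by a retreat or belongs to an augmenting path. Scanning arcs costs $O(\deg i)$ per relabel of $i$ and per phase. Step (iii) therefore takes $O(n^3mC)$ time in total. By Lemma 2, steps (i) and (ii) add $O(n^2\log(nC))$ relabels and $O(n^2m\log(nC))$ time.

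The value changes only through augmentations that end with $cx\le D$, so it never exceeds the optimum. In the last phase, Lemma 1 gives $cx=\varphi(v)\le D$ after step (ii). Step (iii) then ends with $cx=\varphi(v)=D$. Since $D>0$, convexity implies that every larger value costs more than $D$. □

Taking $r$ to be a sufficiently small constant fraction of $n$, and rounding $r$ and $C$ down to powers of two, we obtain our main result.

**Theorem 4.** *There is a constant $\gamma>0$ such that the following holds for large $n$, $n\le m\le n^2$ and $1\le C\le2^{\gamma n}$. Consider instances with a binding budget, at most $n$ nodes, at most $m$ arcs and costs at most $C$. Under every selection rule, the worst case of Figure 1 is $\Theta(n^3C)$ relabels and $\Theta(n^2mC)$ augmentations. When flows are updated arc by arc, its worst case time is $\Theta(n^3mC)$, apart from any time spent by the selection rule.*

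## 7 Conclusion

Restoring the budget along admissible paths makes cost scaling pseudopolynomial. With costs in $\{0,1\}$, the corrected algorithm needs $\Theta(n^3m)$ time in the worst case. With $C=2^r$, our instances have size polynomial in $n$ and force $2^{\Omega(n)}$ augmentations in every execution. Dynamic trees can make each augmentation cheaper, but they cannot reduce the number of augmentations. For grid algorithms, even a free minimum cost flow computation in every phase does not help.

These bounds concern the method, since the problem itself is solvable in polynomial time. They also rely on capacities of widely different sizes and say nothing about typical instances. It remains open how the worst case depends on the largest capacity when that capacity is small.

## References

R.K. Ahuja and J.B. Orlin. A capacity scaling algorithm for the constrained maximum flow problem. *Networks*, 25:89–98, 1995.

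R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, Englewood Cliffs, NJ, 1993.

T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner. Smoothed analysis of the successive shortest path algorithm. *SIAM Journal on Computing*, 44(6), 2015. arXiv:1501.05493.

C. Çalışkan. A new polynomial algorithm for the constrained maximum flow problem. Utah Valley University, n.d.

C. Çalışkan. A faster polynomial algorithm for the constrained maximum flow problem. *Computers and Operations Research*, 39(11), 2012.

Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019. arXiv:1311.5935.

J. Edmonds and R.M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19:248–264, 1972.

A.V. Goldberg and R.E. Tarjan. Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research*, 15:430–466, 1990.

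M. Holzhauser, S.O. Krumke, and C. Thielen. On the complexity and approximability of budget-constrained minimum cost flows. arXiv:1607.02282, 2016.

N. Zadeh. Theoretical efficiency of the Edmonds-Karp algorithm for computing maximal flows. *Journal of the ACM*, 19:184–192, 1972.

N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
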